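\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\src}{\mathrm{in}}
\newcommand{\snk}{\mathrm{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\title[Chains of Processor Sharing queues with batches]{On the Poisson limit and the sojourn time of a batch in a long chain of $\cdot/PH/1$ Processor Sharing queues}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study a chain of single-server Processor Sharing queues in which every job draws, at every queue, an independent service requirement from one phase-type distribution with mean $1$. Jobs enter, alone or in batches, according to an arbitrary stationary ergodic process with rate $\rho<1$. We prove that, in the stationary regime and as $n\to\infty$, the flow leaving queue $n$ converges to a Poisson process, the neighbouring queues approach the product form, and the time an entire batch needs to cross $n$ queues is equivalent in probability to $n/(1-\rho)$. For exponential service, the Poisson limit is a theorem of Mountford and Prabhakar, which relies on a monotonicity that Processor Sharing lacks in general. The present proof uses no monotonicity. It rests on a balance equation for the entropy stored downstream of each job.
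\end{abstract}

\keywords{Processor sharing; Batch arrivals; Queues in series; Poisson limit; Sojourn time; Entropy production.}

\maketitle

\section{Introduction}
\label{Sec:Intro}

We consider queues $0,1,2,\dots$ arranged in series. Each has a server of unit capacity, divided equally among the jobs present (Processor Sharing, PS). Jobs enter queue $0$, possibly in batches, according to a stationary ergodic point process that brings on average $\rho\in(0,1)$ jobs per unit of time. A job joins queue $n+1$ as soon as its service at queue $n$ ends. The service requirements are independent over jobs and queues, are independent of the input, and have a common phase-type distribution with mean $1$. The chain is always taken in its stationary regime.

If jobs arrive one by one in a Poisson stream, all flows are Poisson and the queue lengths are independent and geometric, whatever the service distribution \cite{Kelly}. We call this system the \emph{Poisson chain}. Batches destroy these properties already at the first queue \cite{KMR}. For one queue with Poisson arrivals of geometric batches and exponential service, Guillemin, Simonian, Nasri and Quintuna Rodriguez obtained the Laplace transform and the mean of the sojourn time of an entire batch \cite{GSNQ}, and later its tail \cite{GSNQ2}. Their motivation was the execution of virtualized network functions. Such functions are usually chained, and exact formulas seem out of reach beyond the first queue. We ask whether the effect of the batches persists along the chain or dies out.

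For exponential service, the flows do not depend on the order of service. Anantharam \cite{Anantharam} showed in that case that the Poisson process is the only stationary ergodic fixed point of the queue. Mountford and Prabhakar \cite{MP} proved that it attracts every stationary ergodic input, as Reiman and Simon had conjectured. Related results hold for first-come first-served queues with general service \cite{MairesseP,Prabhakar} and for infinite-server queues \cite{VereJones}. These works use either monotone couplings or the independence of the jobs. A general PS queue offers neither. For instance, two jobs with requirements close to $1$ that arrive at times $0$ and $2$ leave near times $1$ and $3$. If the second arrival is advanced to time $0$, the first departure is postponed to about time $2$. We know of no earlier convergence theorem for PS chains with non-exponential service.

Let $N_n$ be the number of jobs in queue $n$. For a typical batch (that is, under the Palm distribution of the batch arrivals) with $B$ jobs, let $T_n^b$ be the time from its arrival until its $b$th job leaves queue $n$. The sojourn time of the batch in queues $0,\dots,n$ is
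\begin{equation}
\label{defOmega}
\Omega_n=\max_{1\le b\le B}T_n^b .
\end{equation}
The purpose of this paper is to prove the following result.

\begin{theorem}
\label{main}
Let the input be stationary and ergodic with rate $\rho\in(0,1)$, and let the service requirements be i.i.d., independent of the input, and phase-type with mean $1$. In the stationary regime, as $n\to\infty$:
\begin{enumerate}
\item[(i)] for every $j$, the vector $(N_{n+1},\dots,N_{n+j})$ converges in distribution to $j$ independent variables with law $(1-\rho)\rho^k$, $k\ge0$;
\item[(ii)] the flow leaving queue $n$ converges to a Poisson process with rate $\rho$, in total variation on every bounded interval;
\item[(iii)] $(N_1+\dots+N_n)/n\to\rho/(1-\rho)$ in probability;
\item[(iv)] $\Omega_n/n\to1/(1-\rho)$ in probability.
\end{enumerate}
\end{theorem}

No mixing condition is imposed on the input, and the batch size needs only a finite mean. By (ii), the Poisson process is the only stationary ergodic flow with rate $\rho$ whose law is preserved by a $\cdot/PH/1$-PS queue. Some assumption on the service distribution is necessary, since with constant requirements the jobs of a batch never separate.

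The proof has two steps. We first show that the entropy produced along the whole chain is finite. Distant queues are then locally in product form, but with a load that may be random. This step follows the free energy method \cite{Holley,GPV}; see \cite{PG} for entropy arguments about queues. It leaves open the main difficulty: the flow could split into longer and longer stretches of high and low load.

To exclude this, we write the balance equation for the entropy stored downstream of a job, summed over the jobs. The idea is modelled on compensated compactness for conservation laws \cite{Tartar}, in the form of an interaction identity \cite{Varadhan,GP}, and on the fact that one convex entropy suffices for a convex flux \cite{DOW}. Fritz and T\'oth \cite{FT} applied compensated compactness to particle systems with an added fast symmetric motion. Here the dynamics is left unchanged, and the identity is applied to the logarithms of the exact stationary probabilities rather than to block averages.

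Section~\ref{Sec:Not} sets up the balance relations. Section~\ref{Sec:Local} establishes local equilibrium. Section~\ref{Sec:Load} identifies the local load and proves (i)--(iii), and Section~\ref{Sec:Batch} proves (iv). Section~\ref{Sec:Conclusion} discusses what remains open. Two technical lemmas are proved in the appendices.

\section{Notation and fundamental balance relations}
\label{Sec:Not}

\subsection{The stationary chain}

A service requirement is the absorption time of a Markov chain on the phases $1,\dots,d$, with initial law $(\alpha_i)$, transition rates $\gamma_{ij}$ (where $\gamma_{ii}=0$) and absorption rates $\gamma_i$. Let $\nu_i$ be the mean time spent in phase $i$. We discard the phases that are never visited, so that $\nu_i>0$. Then
\begin{equation}
\label{traffic}
\sum_i\nu_i=\sum_i\nu_i\gamma_i=1,\qquad
\alpha_j+\sum_i\nu_i\gamma_{ij}=\nu_j\Big(\gamma_j+\sum_i\gamma_{ji}\Big).
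\end{equation}
The state of queue $n$ is the vector $X_n\in\mathbb N^d$ of the numbers of jobs in each phase, and $N_n=|X_n|$ is the sum of its entries. We set
$$
\xi_n=X_n/N_n\quad(\xi_n=0\text{ if }N_n=0),\qquad r_n=\sum_i\gamma_i\xi_n^i,\qquad Q_n=N_1+\dots+N_n,
$$
with $Q_0=0$. Thus $r_n$ is the current departure rate of queue $n$, and it is bounded.

Since PS is work conserving, Loynes' construction \cite{BB} gives the stationary regime one queue after the other. Each queue empties infinitely often, its state and its output are stationary and ergodic, and
\begin{equation}
\label{util}
\P(N_n>0)=\E(r_n)=\rho .
\end{equation}
Given the input and the past, a job in phase $i$ at queue $n$ passes to phase $j$ at rate $\gamma_{ij}/N_n$, and to phase $j$ of queue $n+1$ at rate $\gamma_i\alpha_j/N_n$.

For $y\in\mathbb N^d$ and $u\in[0,1]$, define
$$
w(y)=|y|!\prod_i\frac{\nu_i^{y_i}}{y_i!},\qquad \pi_u(y)=(1-u)u^{|y|}w(y),\qquad m(u)=\frac u{1-u},\qquad \bar m=m(\rho).
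$$
In the Poisson chain, the $X_n$ are independent with law $\pi_\rho$ \cite{Kelly}. We also use the jointly convex functions
$$
\Phi(u,v)=u\log\frac uv-u+v\ \ge\ (\sqrt u-\sqrt v)^2,\qquad \Psi(u,v)=\Phi(u,v)+|u-v|,
$$
and we write $\eta(u)=\Phi(u,1)$ and $h(u)=\Phi(u,\rho)$. Note that
\begin{equation}
\label{ulog}
u\log(v/u)=v-u-\Phi(u,v),\qquad u\,|\log(v/u)|\le\Psi(u,v).
\end{equation}
The letter $C$ denotes finite constants that do not depend on the integers $n$, $K$, $L$, $\ell$ used below.

\subsection{Balance relations}

Fix $K\ge2$ and let $\mu$ be the law of $X=(X_1,\dots,X_K)$. Queue $0$ is left out, so that the input acts only through the bounded rate $r_0$.

Every configuration $x$ has $\mu(x)>0$. Indeed, with positive probability no phase ends until queue $0$ holds enough jobs. After that, any prescribed finite sequence of feasible moves has positive probability of being exactly what happens in the next unit of time.

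A \emph{site} is a pair $z=(k,i)$ made of a queue $k\in\{1,\dots,K\}$ and a phase $i$, and $e_z$ is the configuration with one job at $z$. We add two vertices $\src$ and $\snk$, with $e_\src=e_\snk=0$, and define the weights
\begin{align*}
c_{\src,(1,j)}&=\alpha_j, & c_{(k,i),(k,j)}&=\nu_i\gamma_{ij},\\
c_{(k,i),(k+1,j)}&=\nu_i\gamma_i\alpha_j, & c_{(K,i),\snk}&=\nu_i\gamma_i .
\end{align*}
An \emph{edge} is a pair $z\to z'$ with $c_{zz'}>0$. By \eqref{traffic}, $c$ is a unit flow from $\src$ to $\snk$. Every phase can be reached and leads to absorption. Hence the sites of two consecutive queues form a connected graph when orientations are ignored.

Define
$$
g(x)=\frac{\mu(x)}{\prod_{k}w(x_k)},\qquad p_z=\frac{g(X+e_z)}{g(X)}\ \text{ for a site }z,\qquad p_\src=\E(r_0\mid X),\qquad p_\snk=1 .
$$
In the Poisson chain, $p_z=\rho$ at every site. Since $w(y+e_i)/w(y)=\nu_i(|y|+1)/(y_i+1)$, a shift of the summation variable gives, for $F$ bounded or nonnegative,
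\begin{equation}
\label{shift}
\nu_i\,\E\big(p_{k,i}\,F(X+e_{k,i})\big)=\E\big(\xi_k^i\,F(X)\big).
\end{equation}
In particular $\E(p_z)\le C$. We shall need the two averages
$$
\bar p_k=\sum_i\nu_i\,p_{k,i},\qquad \hat p_k=\sum_i\nu_i\gamma_i\,p_{k,i}.
$$
For a function $F$ of the configuration, put $\nabla_{zz'}F=F(X+e_{z'})-F(X+e_z)$ and
$$
\mathcal A(F)=\E\sum_{z\to z'}c_{zz'}\,p_z\,\nabla_{zz'}F,\qquad
\mathcal V(F)=\E\sum_{z\to z'}c_{zz'}\,p_z\,|\nabla_{zz'}F| .
$$

\begin{prop}
\label{balance}
If $\E\sum c_{zz'}p_z(\nabla_{zz'}F)^+<\infty$, then $\mathcal V(F)<\infty$ and $\mathcal A(F)=0$.
\end{prop}

\begin{proof}
By \eqref{shift} and the definition of $p_\src$, the jump $x+e_z\to x+e_{z'}$ occurs on average $c_{zz'}p_z(x)\mu(x)$ times per unit of time. The total jump rate is bounded, so stationarity gives $\mathcal A(F)=0$ for bounded $F$. In general, apply this to $F$ truncated at the levels $\pm R$. The increments of the truncation have the same signs as those of $F$ and are smaller in absolute value. As $R\to\infty$, Fatou's lemma shows that the negative parts are summable, and dominated convergence gives $\mathcal A(F)=0$.
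\end{proof}

Ergodicity enters the analysis of these relations through the next lemma.

\begin{lemma}
\label{slow}
For each $K$, let $F_K$ be a function of $X$. If $\E(F_K^2)\le C$ and $\mathcal V(F_K)\to0$, then $\E((r_0-\rho)F_K)\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
The mean variation of $F_K(X(\cdot))$ over $[0,t]$ is $t\,\mathcal V(F_K)$. By stationarity,
$$
\big|\E((r_0-\rho)F_K)\big|\le\Big|\E\Big(F_K(X(0))\,\frac1t\int_0^t(r_0(t')-\rho)\,dt'\Big)\Big|+Ct\,\mathcal V(F_K).
$$
Let $K\to\infty$, then $t\to\infty$, and use the ergodic theorem in $L^2$.
\end{proof}

\section{Entropy production and local equilibrium}
\label{Sec:Local}

\subsection{Entropy production}

Let $\sum^{(n)}$ denote the sum over the edges issued from the sites of queues $n,\dots,K$. Take $a\ge0$, numbers $q_z>0$ attached to these sites, and $q_\snk=1$. Then
\begin{multline}
\label{algebra}
a\sum_j\alpha_j\log q_{n,j}+{\sum}^{(n)}c_{zz'}\,q_z\log\frac{q_{z'}}{q_z}\\
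=\eta(a)-\sum_j\alpha_j\Phi(a,q_{n,j})-{\sum}^{(n)}c_{zz'}\Phi(q_z,q_{z'}).
\end{multline}
To see this, write $a\log q=a\log a+a\log(q/a)$ and apply \eqref{ulog} to every term. Because $c$ is a unit flow, the linear terms add up to $1-a$.

For $2\le n\le K$, let $\Delta_n=\max|p_z-p_{z'}|$ and $\delta_n=\max|\sqrt{p_z}-\sqrt{p_{z'}}|$, where $z$ and $z'$ range over the sites of queues $n-1$ and $n$.

\begin{prop}
\label{production}
There is a summable sequence $(D_n)$, independent of $K$, such that
\begin{equation}
\label{Dn}
\E(\delta_n^2)\le D_n,\qquad \E(\Delta_n)\le C\sqrt{D_n},\qquad
\E\sum_{z\to z'}c_{zz'}\Psi(p_z,p_{z'})\le C\sqrt K .
\end{equation}
\end{prop}

\begin{proof}
Proposition~\ref{balance} applies to $\log g$, because $u\log^+(v/u)\le v$ and $p_\src$ is bounded. Together with \eqref{algebra} for $n=1$, it gives
\begin{equation}
\label{total}
\E\sum_{z\to z'}c_{zz'}\Phi(p_z,p_{z'})=\E\,\eta(p_\src)\le C .
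\end{equation}
Let $D_{n,K}$ be the contribution of the edges with both ends in queues $n-1$ and $n$. For a site $z$, the variable $p_z$ defined with $K$ queues is the conditional expectation, given $(X_1,\dots,X_K)$, of the one defined with $K+1$ queues. By Jensen's inequality, $D_{n,K}$ is nondecreasing in $K$. Each edge is counted at most twice, so $\sum_n\sup_KD_{n,K}<\infty$ by \eqref{total}.

Connectivity gives $\E(\delta_n^2)\le CD_{n,K}$, which proves the first bound. Moreover
\begin{equation}
\label{Deltadelta}
\Delta_n\le2\delta_n\Big(\sum_zp_z\Big)^{1/2},
\end{equation}
where the sum is over the sites of queues $n-1$ and $n$. The second bound follows from the Cauchy--Schwarz inequality. The third follows from the second, \eqref{total} and $\sum_{n\le K}\sqrt{D_n}\le C\sqrt K$.
\end{proof}

\subsection{Local equilibrium}

We have no a priori bound on $Q_K$, whose mean may be infinite. We therefore discount each job by the number of jobs upstream of it. Fix $\theta\ge1$, take $K\ge2\theta$, and set
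$$
s=1-\frac\theta K,\qquad \omega_n=s^{Q_n},\qquad
W_n=\omega_{n-1}\sum_{k=0}^{N_n-1}s^k=\frac K\theta(\omega_{n-1}-\omega_n).
$$
Then
\begin{equation}
\label{Wbounds}
\omega_nN_n\le W_n\le N_n,\qquad\sum_{n=1}^KW_n\le K,\qquad \E(W_n)=o(K)\ \text{ for fixed }n .
\end{equation}

Let $\F_n=\sigma(X_n,\dots,X_K)$, with $\F_{K+1}$ trivial. Let $\E_n$ be the conditional expectation given $\F_n$ under the probability measure proportional to $\omega_K\P$. Since $\omega_{n-1}/\omega_K$ is $\F_n$-measurable,
\begin{equation}
\label{cond}
\E(\omega_{n-1}GF)=\E\big(\omega_{n-1}G\,\E_n(F)\big)\qquad\text{for $\F_n$-measurable }G .
\end{equation}
Both $\omega_n$ and $W_n$ have the form $\omega_{n-1}G$. Applying \eqref{shift} to $\omega_{n-1}G$ gives
\begin{equation}
\label{upstream}
s\,\nu_i\,\E_n(p_{k,i})=\E_n(\xi_k^i),\qquad k<n .
\end{equation}
We define
\begin{gather*}
p_z^n=\E_n(p_z),\qquad a_n=\E_n(\hat p_{n-1})\ \ (n\ge2),\qquad a_1=p_\src,\\
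P_n(y)=\E_{n+1}(\ind_{\{X_n=y\}}),\qquad u_n=1-P_n(0)=s\,\E_{n+1}(\bar p_n).
\end{gather*}
By \eqref{upstream}, $a_n\le C$. The variable $u_n\in[0,1]$ plays the role of a local load.

Finally, for $1\le n\le K+1$, let
$$
g_n(x)=\frac{\E\big(\omega_{n-1}\ind_{\{X_n=x_n,\dots,X_K=x_K\}}\big)}{w(x_n)\cdots w(x_K)} .
$$
Thus $g_1=g$ and $g_{K+1}$ is constant. Directly from the definitions, for every site $z$ of queues $n,\dots,K$,
\begin{equation}
\label{gn}
\frac{g_n(X+e_z)}{g_n(X)}=p_z^n,\qquad\text{and}\qquad
\frac{g_n(X)}{g_{n+1}(X)}=\frac{P_n(X_n)}{s^{N_n}w(X_n)} .
\end{equation}

We call an array $(R_n)_{2\le n\le K}$ \emph{negligible} if $\sum_n\E|R_n|=o(K)$ as $K\to\infty$. If $\omega_n|R_n-R_n'|$ is negligible and $f$ is bounded and uniformly continuous, then so is $\omega_n|f(R_n)-f(R_n')|$.

\begin{prop}
\label{local}
The following arrays are negligible:
\begin{enumerate}
\item[(a)] $(1+W_n)\Delta_n$;
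\item[(b)] $(\omega_{n-1}+W_n)\big(|a_n-u_{n-1}|+\max_i|p^n_{n,i}-u_{n-1}|\big)$;
\item[(c)] $\omega_n|u_{n-1}-u_n|$;
\item[(d)] $\omega_n|P_n(y)-\pi_{u_n}(y)|$, for each fixed $y\in\mathbb N^d$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The array $\Delta_n$ is negligible by \eqref{Dn}. Since $W_n(X+e_z)\ge sW_n(X)$, Equation~\eqref{shift} yields
\begin{equation}
\label{Wp}
\E(W_np_z)\le C\,\E(W_n).
\end{equation}
With \eqref{Deltadelta} and $W_n\le K$, we obtain $\E(W_n\Delta_n)\le C\sqrt{KD_n\E(W_n)}$. This is $o(K)$ for each fixed $n$. Its sum over $n>n_0$ is at most $CK(\sum_{n>n_0}D_n)^{1/2}$, and $n_0$ is arbitrary.

(b) As $u_{n-1}=s\,\E_n(\bar p_{n-1})$, both differences are at most $\E_n(\Delta_n)+C/K$. Use \eqref{cond} and (a).

(c) We have $\E_{n+1}(u_{n-1}-u_n)=s\,\E_{n+1}(\bar p_{n-1}-\bar p_n)$, and $u_n$ is $\F_{n+1}$-measurable. Therefore
\begin{align*}
\E\big(\omega_n(u_{n-1}-u_n)^2\big)&=\E\big(\omega_n(u_{n-1}^2-u_n^2)\big)-2\E\big(\omega_nu_n(u_{n-1}-u_n)\big)\\
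&\le\E(\omega_{n-1}u_{n-1}^2)-\E(\omega_nu_n^2)+2\E(\Delta_n).
\end{align*}
The sum over $n$ is $o(K)$, and the Cauchy--Schwarz inequality gives (c).

(d) For $y=0$, the difference vanishes. Put $f_n(y)=P_n(y)/w(y)$. By \eqref{gn}, $f_n(y+e_i)/f_n(y)$ is the value of $sp^n_{n,i}$ at $X_n=y$. Hence
$$
w(y)\,\E\big(\omega_n|f_n(y+e_i)-u_nf_n(y)|\big)=\E\big(\omega_n\ind_{\{X_n=y\}}|sp^n_{n,i}-u_n|\big).
$$
The sum over $n$ is $o(K)$ by (b) and (c). The claim follows by induction on $|y|$.
\end{proof}

\subsection{A lower bound on the number of jobs}

The relation $\mathcal A(\omega_n)=0$ reads $\E(\omega_n\hat p_n)=\E(\omega_nr_0)$, and $\mathcal V(\omega_n)\le C/K$. Lemma~\ref{slow}, applied along an arbitrary sequence $n=n(K)$, gives the first of the two estimates
\begin{equation}
\label{mass}
\max_{n\le K}\big|\E(\omega_n(\hat p_n-\rho))\big|\to0,\qquad
\sum_{n=1}^K\big|\E(\omega_n(u_n-\rho))\big|=o(K).
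\end{equation}
The second follows because $\E(\omega_nu_n)=s\,\E(\omega_n\bar p_n)$ and $|\bar p_n-\hat p_n|\le\Delta_n$.

Let $m_L(u)=u+u^2+\dots+u^L$. Since $\E_{n+1}(N_n\wedge L)=L-\sum_{|y|<L}(L-|y|)P_n(y)$, Proposition~\ref{local}(d) gives
\begin{equation}
\label{mL}
\sum_{n=1}^K\big|\E(\omega_n(N_n\wedge L))-\E(\omega_nm_L(u_n))\big|=o(K).
\end{equation}

\begin{prop}
\label{lower}
We have $\E\big((\bar mn-Q_n)^+\big)=o(n)$ as $n\to\infty$.
\end{prop}

\begin{proof}
Put $\psi_n=\E(\omega_n)$. The convex function $m_L$ lies above its tangent at $\rho$. By \eqref{Wbounds}, \eqref{mass} and \eqref{mL},
$$
\psi_{n-1}-\psi_n=\frac\theta K\E(W_n)\ge\frac\theta K\big(m_L(\rho)\psi_n-\varepsilon_n\big),\qquad\sum_n|\varepsilon_n|=o(K).
$$
Iterating from $\psi_0=1$ gives $\limsup\psi_K\le e^{-\theta m_L(\rho)}$ for every $L$, so $\limsup\psi_K\le e^{-\theta\bar m}$. By Markov's inequality, $\limsup\P(Q_K\le(\bar m-\varepsilon)K)\le e^{-\theta\varepsilon}$ for all $\varepsilon>0$. It remains to let $\theta\to\infty$.
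\end{proof}

\section{Determination of the local load}
\label{Sec:Load}

From now on $\theta=1$. Since $\omega_n\le e^{-Q_n/K}$, Proposition~\ref{lower} implies
\begin{equation}
\label{omegaup}
\max_{n\le K}\E\big((\omega_n-e^{-\bar mn/K})^+\big)\to0 .
\end{equation}

\subsection{A weighted entropy inequality}

The central object of the proof is
\begin{equation}
\label{defZ}
Z=\sum_{n=1}^K\omega_n\zeta_n,\qquad\text{where}\quad
\zeta_n=\log\frac{g_n}{g_{n+1}}=\log\frac{P_n(X_n)}{s^{N_n}w(X_n)} .
\end{equation}
After summation by parts, $Z$ equals $-K^{-1}\sum_nW_n\log g_n$ up to boundary terms. It thus measures the entropy $\log g_n$ downstream of a job, summed over the discounted jobs.

We first bound $\zeta_n$. Let $Y_n=(-\log P_n(X_n)-\sqrt{N_n})^+$. Then $\E_{n+1}(e^{Y_n})\le1+\sum_ye^{-\sqrt{|y|}}<\infty$. The standard lower bound on multinomial probabilities \cite[Theorem 11.1.4]{CT} reads $w(X_n)\ge(N_n+1)^{-d}\exp(-N_n\sum_i\xi_n^i\log(\xi_n^i/\nu_i))$. For $N_n\ge1$, the sum in the exponent is at most $\sum_i(\xi_n^i-\nu_i)^2/\nu_i$. Hence
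\begin{equation}
\label{zetabound}
|\zeta_n|\le Y_n+C\Big(\sqrt{N_n}+N_n\|\xi_n-\nu\|^2+\frac{N_n}K\Big),\qquad\E(\omega_nY_n^2)\le C .
\end{equation}
In particular $\omega_n|\zeta_n|\le\omega_nY_n+CW_n$, so $K^{-1}\sum_n\omega_n|\zeta_n|$ is bounded in $L^2$.

\begin{prop}
\label{key}
Let $\Lambda_n=\omega_n(r_n-\rho)\zeta_n-W_n\eta(a_n)-\omega_na_n\log a_n$. Then
\begin{equation}
\label{keyineq}
\sum_{n=2}^K\E(\Lambda_n)+\sum_{n=1}^K\E\big(W_n\,\eta(\E_n(\hat p_K))\big)\le o(K).
\end{equation}
\end{prop}

\begin{proof}
Fix an edge $z\to z'$ and write $\nabla=\nabla_{zz'}$. The product rule and a summation by parts give
\begin{equation}
\label{product}
\nabla Z=\sum_{n=1}^K(\nabla\omega_n)\,\zeta_n(X+e_z)+\nabla\log g-\frac1K\sum_{n=1}^KW_n(X+e_{z'})\,\nabla\log g_n .
\end{equation}
We examine the contributions of the three terms to $\mathcal A(Z)$ and $\mathcal V(Z)$.

The weight $\omega_n$ is multiplied by $s$ at rate $r_0$ and by $1/s$ at rate $r_n$, and does not change otherwise. So the first term contributes
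$$
\frac1K\sum_n\E\big(\omega_n(r_n/s-r_0)\zeta_n\big)
$$
to $\mathcal A(Z)$, and at most $C$ to $\mathcal V(Z)$.

The second term contributes $\mathcal A(\log g)=0$ to $\mathcal A(Z)$. By \eqref{ulog} and \eqref{Dn}, it contributes at most $C\sqrt K$ to $\mathcal V(Z)$.

For the third term, \eqref{gn} shows that $\nabla\log g_n$ equals
\begin{itemize}
\item $\log(p^n_{z'}/p^n_z)$, if $z$ is a site of queues $n,\dots,K$;
\item $\log p^n_{z'}$, if the edge enters queue $n$ from queue $n-1$ (from $\src$ when $n=1$);
\item $0$ otherwise.
\end{itemize}
In the first two cases, $W_n(X+e_{z'})$ equals $W_n+\omega_n$ if $z'$ is in queue $n$, and $W_n$ if not. By \eqref{cond}, the factor $p_z$ in $\mathcal A$ and $\mathcal V$ may then be replaced by $p^n_z$. In the first case, \eqref{ulog} and Jensen's inequality give
$$
p^n_z\,|\nabla\log g_n|\le\Psi(p_z^n,p_{z'}^n)\le\E_n\big(\Psi(p_z,p_{z'})\big).
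$$
In the second case the same bound holds with an extra term $p_z^n|\log p_z^n|$, which is bounded by \eqref{upstream} and the boundedness of $p_\src$. Now use \eqref{cond} again, together with $\sum_n(W_n+\omega_n)\le2K$ and \eqref{Dn}. It follows that the third term contributes at most $C\sqrt K$ to $\mathcal V(Z)$.

All sums therefore converge absolutely, and $\mathcal V(Z)\le C\sqrt K$. Proposition~\ref{balance} gives $\mathcal A(Z)=0$, that is,
\begin{equation}
\label{identity}
\sum_{n=1}^K\E\big(\omega_n(r_n/s-r_0)\zeta_n\big)=\sum_{n=1}^K\E(W_nS_n+\omega_nS_n').
\end{equation}
Here $S_n$ is the left-hand side of \eqref{algebra} for $a=a_n$ and $q_z=p_z^n$, and $S_n'$ is the part of it coming from the edges that end in queue $n$:
$$
S_n'=a_n\sum_j\alpha_j\log p^n_{n,j}+\sum_{i,j}\nu_i\gamma_{ij}\,p^n_{n,i}\log\frac{p^n_{n,j}}{p^n_{n,i}} .
$$
Keeping only the edges that end at $\snk$ on the right-hand side of \eqref{algebra}, we get
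$$
S_n\le\eta(a_n)-\sum_i\nu_i\gamma_i\,\eta(p^n_{K,i})\le\eta(a_n)-\eta(\E_n(\hat p_K)).
$$
From $u\log(v/u)\le v-u$, we get $S_n'\le a_n\log a_n+C\,\E_n(\Delta_n)$ for $n\ge2$, and $\E(\omega_1S_1')\le C$.

On the left-hand side of \eqref{identity}, replacing $r_n/s$ by $r_n$ costs $O(1)$. Replacing $r_0$ by $\rho$ costs $\E((r_0-\rho)Z)$, which is $o(K)$ by Lemma~\ref{slow} applied to $Z/K$. Finally, $\E|\Lambda_1|\le C(1+\E(W_1))=o(K)$ and $\Delta_n$ is negligible. This proves \eqref{keyineq}.
\end{proof}

Long queues contribute little to the first sum in \eqref{keyineq}. The proof of the following lemma is given in Appendix~\ref{AppLong}.

\begin{lemma}
\label{long}
For every $L\ge1$,
$$
\limsup_{K\to\infty}\frac1K\sum_{n=2}^K\E\big(|\Lambda_n|\ind_{\{N_n>L\}}\big)\le\frac C{\sqrt L}.
$$
\end{lemma}

\subsection{Passage to the limit}

For $u\in[0,1)$, define
\begin{equation}
\label{defTheta}
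\Theta(u)=(u-\rho)\Big(\log\frac{1-u}{1-\rho}+m(u)\log\frac u\rho\Big)-(m(u)-\bar m)\,h(u).
\end{equation}
The large parenthesis equals $\int_\rho^um'(v)\log(v/\rho)\,dv$, and $h(u)=\int_\rho^u\log(v/\rho)\,dv$. On $(0,1)$ we have $m''\ge2$ and $(\log)'\ge1$. Hence
\begin{equation}
\label{Thetapos}
\Theta(u)=\frac12\int_\rho^u\!\!\int_\rho^u\big(m'(v)-m'(v')\big)(\log v-\log v')\,dv\,dv'\ \ge\ \frac{(u-\rho)^4}6 .
\end{equation}

For $n\ge\ell\ge1$, let $v_n$ be the fraction of nonempty queues among $n-\ell+1,\dots,n$, and put
$$
H_\ell=\limsup_{n\to\infty}\E\,h(v_n),\qquad\beta=1-e^{-\bar m}.
$$
Our aim is to show that $H_\ell\to0$. Let $\Upsilon_K$ be the measure on $[0,1]$, of mass at most $1$, defined by $\int f\,d\Upsilon_K=K^{-1}\sum_{n=1}^K\E(\omega_nf(u_n))$.

\begin{prop}
\label{limit}
Fix $\ell$. Consider a sequence $K\to\infty$ along which $\Upsilon_K\to\Upsilon$ weakly, $\E(1-\omega_{K-\ell})\to\kappa$ and $\E\,h(v_K)\to H$. Then
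\begin{equation}
\label{apriori}
\int m\,d\Upsilon\le\kappa,\qquad\bar m\,\Upsilon([0,1])\le\beta,\qquad\bar m\int h\,d\Upsilon\le\beta\inf_{j\ge1}H_j,
\end{equation}
and
\begin{equation}
\label{final}
\int\Theta\,d\Upsilon+\eta(\rho)\Big(\kappa-\int m\,d\Upsilon\Big)+\Big(\beta H-\bar m\int h\,d\Upsilon\Big)\le\frac1\ell .
\end{equation}
\end{prop}

\begin{proof}
\emph{The bounds \eqref{apriori}.} We have $\sum_{n\le K-\ell}\omega_nN_n\le K(1-\omega_{K-\ell})$. So \eqref{mL} gives $\int m_L\,d\Upsilon\le\kappa$ for all $L$, which proves the first bound. In particular $\Upsilon(\{1\})=0$. The second bound follows from \eqref{omegaup}.

By \eqref{upstream}, $\E_{n+1}(v_n)$ is the average of $s\,\E_{n+1}(\bar p_k)$ over $n-\ell<k\le n$. Thus $\omega_n|u_n-\E_{n+1}(v_n)|$ is negligible. Jensen's inequality and \eqref{omegaup} give
$$
\int h\,d\Upsilon\le\limsup\frac1K\sum_{n=\ell}^K\E(\omega_nh(v_n))\le H_\ell\int_0^1e^{-\bar mt}dt=\frac{\beta H_\ell}{\bar m}.
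$$
This argument uses only $\Upsilon_K\to\Upsilon$, so it holds with any $j$ in place of $\ell$.

\emph{The first sum in \eqref{keyineq}.} Fix $L$. On $\{N_n\le L\}$, we have $s^{N_n}\to1$ and $W_n-\omega_nN_n\to0$ uniformly. By Proposition~\ref{local}(b) and (c), we may replace $a_n$ by $u_n$. Write $r(y)$ for the value of $r_n$ at $X_n=y$. Up to errors with sum $o(K)$, the quantity $\E(\Lambda_n\ind_{\{N_n\le L\}})$ is then
$$
\E\Big(\omega_n\sum_{|y|\le L}P_n(y)\Big[(r(y)-\rho)\log\frac{P_n(y)}{w(y)}-|y|\,\eta(u_n)-u_n\log u_n\Big]\Big).
$$
The inner sum is a continuous function of finitely many variables in $[0,1]$. By Proposition~\ref{local}(d), $P_n$ may be replaced by $\pi_{u_n}$. Also $\sum_{|y|=k}w(y)=1$ and $\sum_{|y|=k}w(y)r(y)=\ind_{\{k\ge1\}}$. Hence $K^{-1}\sum_n\E(\Lambda_n\ind_{\{N_n\le L\}})\to\int\lambda_L\,d\Upsilon$, where
$$
\lambda_L(u)=\sum_{k=0}^L(1-u)u^k\Big[(\ind_{\{k\ge1\}}-\rho)\log\big((1-u)u^k\big)-k\,\eta(u)-u\log u\Big].
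$$
For $u<1$, we have $|\lambda_L(u)|\le C(1+m(u))$. As $L\to\infty$, $\lambda_L(u)$ tends to
$$
\lambda(u)=(u-\rho)\big(\log(1-u)+m(u)\log u\big)-m(u)\eta(u).
$$
From the identity
\begin{equation}
\label{etah}
\eta(u)=h(u)+\eta(\rho)+(u-\rho)\log\rho,
\end{equation}
we find $\lambda(u)=\Theta(u)-\bar mh(u)-\eta(\rho)m(u)+(u-\rho)\log(1-\rho)$. Moreover $\int(u-\rho)\,d\Upsilon=0$ by \eqref{mass}. Lemma~\ref{long} and dominated convergence now give
\begin{equation}
\label{firstsum}
\frac1K\sum_{n=2}^K\E(\Lambda_n)\to\int\big(\Theta-\bar mh-\eta(\rho)m\big)\,d\Upsilon .
\end{equation}

\emph{The second sum in \eqref{keyineq}.} Its terms are nonnegative, and we keep those with $n\le K-\ell$. For these, $v^+=v_K+1/\ell$ is $\F_n$-measurable. Since $\Phi\ge0$, we have $\eta(p)\ge p\log v^+-v^++1$ for all $p\ge0$. With $G=1-\omega_{K-\ell}$, Equation~\eqref{cond} gives
$$
\frac1K\sum_{n=1}^K\E\big(W_n\,\eta(\E_n(\hat p_K))\big)\ge\E\big(G(\hat p_K\log v^+-v^++1)\big).
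$$
Let $p^*$ be the average of $\bar p_k$ over $K-\ell<k\le K$. As $D_n\to0$, both $\hat p_K-p^*$ and $\hat p_{K-\ell}-p^*$ tend to $0$ in $L^1$. Removing a job from one of the last $\ell$ queues leaves $G$ unchanged and lowers $v^+$ by at most $1/\ell$. By \eqref{shift},
$$
\E(G\,p^*\log v^+)\ge\E(G\,v_K\log v_K).
$$
The normalized second sum is therefore at least $\E(G\,\eta(v_K))-1/\ell-o(1)$.

We expand $\eta(v_K)$ by \eqref{etah}. We have $\E(v_K)=\rho$ by \eqref{util}, and
$$
\E(\omega_{K-\ell}(v_K-\rho))=\E(\omega_{K-\ell}(p^*-\rho))\to0
$$
by \eqref{shift} and \eqref{mass}. So the linear term vanishes in the limit. By \eqref{omegaup}, $\E(G\,h(v_K))\ge\beta\,\E\,h(v_K)-o(1)$. Hence the lower limit of the normalized second sum is at least $\beta H+\eta(\rho)\kappa-1/\ell$. Together with \eqref{firstsum} and \eqref{keyineq}, this proves \eqref{final}.
\end{proof}

\begin{corol}
\label{load}
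We have $H_\ell\le C/\sqrt\ell$, and $Q_n/n\to\bar m$ in probability.
\end{corol}

\begin{proof}
By compactness, there is a sequence as in Proposition~\ref{limit} with $H=H_\ell$. For this sequence, the three terms on the left-hand side of \eqref{final} are nonnegative, by \eqref{Thetapos} and \eqref{apriori}. So each is at most $1/\ell$. Since $h(u)\le(u-\rho)^2/\rho\le\sqrt{6\Theta(u)}/\rho$,
$$
\beta H_\ell\le\frac1\ell+\bar m\int h\,d\Upsilon\le\frac1\ell+\frac{\bar m}\rho\sqrt{\frac6\ell}.
$$

Now take any sequence as in Proposition~\ref{limit}. As $\inf_jH_j=0$, the bounds \eqref{apriori} show that $\Upsilon$ is carried by $\{\rho\}$ and that $\int m\,d\Upsilon\le\beta$. Then \eqref{final} gives $\kappa\le\beta+1/(\ell\eta(\rho))$. With $n=K-\ell$, the difference $\omega_{K-\ell}-e^{-Q_n/n}$ tends to $0$ uniformly. Since $\ell$ is arbitrary, $\liminf\E(e^{-Q_n/n})\ge e^{-\bar m}$. Together with Proposition~\ref{lower}, this forces $Q_n/n\to\bar m$ in probability.
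\end{proof}

This proves Theorem~\ref{main}(iii).

\subsection{Product form and Poisson limit}

\begin{prop}
\label{productform}
For every $j\ge1$, the law of $(X_{n+1},\dots,X_{n+j})$ converges to $\pi_\rho^{\otimes j}$ in total variation as $n\to\infty$.
\end{prop}

\begin{proof}
Take $K=n+j$. Let $F$ be the indicator that these $j$ queues are in a given configuration $y=(y_1,\dots,y_j)$, and let $f_n(y)=\E(F)/\prod_kw(y_k)$. For a site $z$ of these queues, $\E(p_zF)=f_n(y+e_z)\prod_kw(y_k)$.

For $k\le n$, Equation~\eqref{shift} gives $\E(\bar p_kF)=\E(\ind_{\{N_k>0\}}F)$. Averaging over $n-\ell<k\le n$ and using \eqref{Dn}, we get $\E(p_zF)-\E(v_nF)\to0$. Since $h(u)\ge(u-\rho)^2/2$ on $[0,1]$, we have $\limsup\E|v_n-\rho|\le\sqrt{2H_\ell}$. Letting $\ell\to\infty$ yields
$$
f_n(y+e_z)-\rho f_n(y)\to0 .
$$
Every pointwise limit of the laws along a subsequence is therefore a multiple of $\pi_\rho^{\otimes j}$. For $j=1$, the factor is $1$ because $\P(N_n=0)=1-\rho$. So the laws of the $X_n$ are tight, and the factor is $1$ for every $j$.
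\end{proof}

\begin{corol}
\label{coupling}
For fixed $\ell$ and $t$, the chain can be coupled with the Poisson chain so that, with probability tending to $1$ as $n\to\infty$, queues $n,\dots,n+\ell$ evolve identically, job by job, during $[0,t]$.
\end{corol}

\begin{proof}
Give each queue a Poisson clock with rate $\Gamma=\max_i(\gamma_i+\sum_j\gamma_{ij})$. At each ring, a uniformly chosen job of that queue, if any, makes a step of the uniformized phase process. Drive both chains with the same clocks and the same random choices.

Fix $j\ge1$. By Proposition~\ref{productform}, the initial states of queues $n-j,\dots,n+\ell$ can be made equal with probability tending to $1$. A discrepancy passes from queue $k$ to queue $k+1$ only at a ring of clock $k$. It thus reaches queue $n$ before time $t$ with probability at most $(\Gamma t)^j/j!$, which is arbitrarily small for large $j$.
\end{proof}

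Parts (i) and (ii) of Theorem~\ref{main} follow from Proposition~\ref{productform} and Corollary~\ref{coupling}, respectively.

\section{Batch sojourn time}
\label{Sec:Batch}

Jobs overtake one another under PS, so (iv) does not follow from (iii) alone. We first need the speed of one job in the Poisson chain. For exponential service, this is a case of the law of large numbers for a tagged particle in a zero-range process \cite{Saada}. Appendix~\ref{AppTag} gives a direct proof for phase-type service.

\begin{lemma}
\label{tagged}
Let $\tau_\ell$ be the time a typical job needs to cross $\ell$ queues of the Poisson chain. Then $\tau_\ell/\ell\to1/(1-\rho)$ in probability.
\end{lemma}

Let $\P^*$ be the Palm distribution of the job arrivals, and let $T_n$ be the time the typical job spends in queues $0,\dots,n$.

\begin{prop}
\label{speed}
Under $\P^*$, $T_n/n\to1/(1-\rho)$ in probability.
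\end{prop}

\begin{proof}
Write $\sigma=1/(1-\rho)$. Every job leaves queue $k$ exactly once. By stationarity, $\rho\,\P^*(T_{k+\ell}-T_k\le t)$ is the mean number of jobs that leave queue $k$ during $[0,1]$ and cross the next $\ell$ queues within time $t$. This number is at most the number of rings of clock $k$ in $[0,1]$. Corollary~\ref{coupling} therefore gives
$$
\P^*(T_{k+\ell}-T_k\le t)\to\P(\tau_\ell\le t)\qquad(k\to\infty).
$$
Given $\varepsilon\in(0,1)$, choose $\ell$ with $\P(\tau_\ell\le(\sigma-\varepsilon)\ell)<\varepsilon^2$. Cut queues $1,\dots,n$ into blocks of length $\ell$. For large $n$, the mean fraction of complete blocks crossed within time $(\sigma-\varepsilon)\ell$ is less than $\varepsilon^2$. By Markov's inequality, $T_n\ge(1-\varepsilon)(\sigma-\varepsilon)(n-\ell)$ with probability at least $1-\varepsilon$. Hence
\begin{equation}
\label{Tlower}
\E^*\big((\sigma-T_n/n)^+\big)\to0 .
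\end{equation}

Let $A_n$ be the number of jobs that arrive during $[-2\sigma n,0]$. By Campbell's formula, the mean number of them that are still in queues $0,\dots,n$ at time $0$ is $\rho\,\E^*(T_n\wedge2\sigma n)$. So
$$
\rho\,\E^*\Big(\frac{T_n}n\wedge2\sigma\Big)\le\E\Big(\frac{(N_0+Q_n)\wedge A_n}n\Big).
$$
The variables $A_n/n$ are uniformly integrable, by the ergodic theorem in $L^1$. By Corollary~\ref{load}, the upper limit of the right-hand side is at most $\bar m=\rho\sigma$. With \eqref{Tlower}, this proves the claim.
\end{proof}

Let $\P^0$ be the Palm distribution of the batch arrivals. The mean batch size $\E^0(B)$ is finite because $\rho$ is. By \eqref{defOmega} and the union bound,
$$
\P^0\Big(\Big|\frac{\Omega_n}n-\frac1{1-\rho}\Big|>\varepsilon\Big)\le\E^0(B)\,\P^*\Big(\Big|\frac{T_n}n-\frac1{1-\rho}\Big|>\varepsilon\Big)\to0 .
$$
This proves (iv) and completes the proof of Theorem~\ref{main}.

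\section{Conclusion}
\label{Sec:Conclusion}

A long chain of PS queues with independent phase-type requirements turns every stationary ergodic input with load less than $1$ into a Poisson flow. The product form and the insensitivity that batches destroy at the first queue are thus recovered downstream. To first order in the length of the chain, an entire batch travels as fast as a single job in Poisson traffic.

The proof uses the finiteness of the set of phases, and it does not settle whether the Poisson limit holds for every non-constant service distribution. It gives no rate of convergence, since it provides no bound on the tails of the series $\sum D_n$. Nor does it give convergence of mean values, which can be infinite under our assumptions. The fluctuations of $\Omega_n$ around $n/(1-\rho)$, where the batch size should reappear, remain to be determined.

\begin{thebibliography}{99}

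\bibitem{Anantharam}
V.~Anantharam.
\newblock Uniqueness of stationary ergodic fixed point for a $\cdot/M/K$ node.
\newblock {\em Ann. Appl. Probab.}, 3:154--172, 1993.

\bibitem{BB}
F.~Baccelli and P.~Br\'emaud.
\newblock {\em Elements of Queueing Theory}.
\newblock Springer, 2nd edition, 2003.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, 2nd edition, 2006.

\bibitem{DOW}
C.~De~Lellis, F.~Otto, and M.~Westdickenberg.
\newblock Minimal entropy conditions for Burgers equation.
\newblock {\em Quart. Appl. Math.}, 62:687--700, 2004.

\bibitem{FT}
J.~Fritz and B.~T\'oth.
\newblock Derivation of the Leroux system as the hydrodynamic limit of a two-component lattice gas.
\newblock {\em Comm. Math. Phys.}, 249:1--27, 2004.

\bibitem{GP}
F.~Golse and B.~Perthame.
\newblock Optimal regularizing effect for scalar conservation laws.
\newblock {\em Rev. Mat. Iberoam.}, 29:1477--1504, 2013.

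\bibitem{GSNQ}
F.~Guillemin, A.~Simonian, R.~Nasri, and V.~Quintuna Rodriguez.
\newblock On the sojourn time of a batch in the $M^{[X]}/M/1$ Processor Sharing queue.
\newblock arXiv:2009.13254, 2020.

\bibitem{GSNQ2}
F.~Guillemin, A.~Simonian, R.~Nasri, and V.~Quintuna Rodriguez.
\newblock Asymptotic analysis of the sojourn time of a batch in an $M^{[X]}/M/1$ Processor Sharing queue.
\newblock arXiv:2104.09273, 2021.

\bibitem{GPV}
M.~Z. Guo, G.~C. Papanicolaou, and S.~R.~S. Varadhan.
\newblock Nonlinear diffusion limit for a system with nearest neighbor interactions.
\newblock {\em Comm. Math. Phys.}, 118:31--59, 1988.

\bibitem{Holley}
R.~Holley.
\newblock Free energy in a Markovian model of a lattice spin system.
\newblock {\em Comm. Math. Phys.}, 23:87--99, 1971.

\bibitem{Kelly}
F.~P. Kelly.
\newblock {\em Reversibility and Stochastic Networks}.
\newblock Wiley, 1979.

\bibitem{KMR}
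L.~Kleinrock, R.~R. Muntz, and E.~Rodemich.
\newblock The processor-sharing queueing model for time-shared systems with bulk arrivals.
\newblock {\em Networks}, 1:1--13, 1971.

\bibitem{MairesseP}
J.~Mairesse and B.~Prabhakar.
\newblock The existence of fixed points for the $\cdot/GI/1$ queue.
\newblock {\em Ann. Probab.}, 31:2216--2236, 2003.

\bibitem{MP}
T.~Mountford and B.~Prabhakar.
\newblock On the weak convergence of departures from an infinite series of $\cdot/M/1$ queues.
\newblock {\em Ann. Appl. Probab.}, 5:121--127, 1995.

\bibitem{Prabhakar}
B.~Prabhakar.
\newblock The attractiveness of the fixed points of a $\cdot/GI/1$ queue.
\newblock {\em Ann. Probab.}, 31:2237--2269, 2003.

\bibitem{PG}
B.~Prabhakar and R.~Gallager.
\newblock Entropy and the timing capacity of discrete queues.
\newblock {\em IEEE Trans. Inform. Theory}, 49:357--370, 2003.

\bibitem{Saada}
E.~Saada.
\newblock Processus de zero-range avec particule marqu\'ee.
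\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 26:5--17, 1990.

\bibitem{Tartar}
L.~Tartar.
\newblock Compensated compactness and applications to partial differential equations.
\newblock In {\em Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol. IV}, pages 136--212. Pitman, 1979.

\bibitem{Varadhan}
S.~R.~S. Varadhan.
\newblock Large deviations for the asymmetric simple exclusion process.
\newblock {\em Adv. Stud. Pure Math.}, 39:1--27, 2004.

\bibitem{VereJones}
D.~Vere-Jones.
\newblock Some applications of probability generating functionals to the study of input-output streams.
\newblock {\em J. Roy. Statist. Soc. Ser. B}, 30:321--333, 1968.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{long}}
\label{AppLong}

Since $a_n\le C$, we have $\eta(a_n)\le(a_n-1)^2\le C|a_n-1|$. By \eqref{zetabound},
$$
|\Lambda_n|\le C\omega_n\Big(1+\sqrt{N_n}+\frac{N_n}K+Y_n\Big)+CW_n|a_n-1|+C\omega_nN_n\|\xi_n-\nu\|^2 .
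$$
On $\{N_n>L\}$, we have $\omega_n\le W_n/L$ and $\omega_n\sqrt{N_n}\le W_n/\sqrt L$. Also $\sum_n\omega_nN_n/K\le1$. By the Cauchy--Schwarz inequality, $\sum_n\E(\omega_nY_n\ind_{\{N_n>L\}})\le CK/\sqrt L$. This settles the first term.

For the other two, let $\chi(k)=k/(k+L)$. Then $\chi(k)\ge1/2$ for $k>L$, $\chi(k)\le k/L$, and $0\le\chi(k+1)-\chi(k)\le1/L$.

\emph{The arrival rate at a long queue is close to $1$.} Let $F=W_n\chi(N_n)$. It vanishes when $N_n=0$, and
$$
0\le F(X+e_{n,i})-F(X)\le\omega_n\chi(N_n+1)+\frac{W_n}L\le\frac{2W_n+1}L .
$$
Summing \eqref{shift} over the phases of queue $n$ and using \eqref{Wp}, we get
$$
\E\big(F(1-\bar p_n)\big)\le\frac CL\big(1+\E(W_n)\big).
$$
By \eqref{cond} and Proposition~\ref{local}(b), $\bar p_n$ may be replaced by $u_{n-1}$ at a total cost $o(K)$. Since $u_{n-1}\le1$, this gives $\sum_n\E(F|1-u_{n-1}|)\le CK/L+o(K)$. A second use of Proposition~\ref{local}(b) yields
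$$
\sum_{n=2}^K\E\big(W_n|a_n-1|\ind_{\{N_n>L\}}\big)\le\frac{CK}L+o(K).
$$

\emph{The phases in a long queue have proportions close to $\nu$.} Fix $i$ and now let $F=\omega_n\chi(N_n)(X_n^i-\nu_iN_n)$. Again $F=0$ when $N_n=0$. Moreover $|F|\le W_n$ and $|F(X+e_{n,j})-sF(X)|\le(2W_n+1)/L$ for every $j$. By \eqref{shift} and \eqref{Wp},
\begin{align*}
\E\big(\omega_n\chi(N_n)N_n(\xi_n^i-\nu_i)^2\big)&=\E(\xi_n^iF)-\nu_i\sum_j\E(\xi_n^jF)\\
&\le s\nu_i\,\E\big((p_{n,i}-\bar p_n)F\big)+\frac CL\big(1+\E(W_n)\big)\\
&\le\E(W_n\Delta_n)+\frac CL\big(1+\E(W_n)\big).
\end{align*}
By Proposition~\ref{local}(a), the sum over $n$ is at most $CK/L+o(K)$. This settles the last term and proves the lemma. \qed

\section{Proof of Lemma~\ref{tagged}}
\label{AppTag}

Consider queues $1,\dots,K$ fed by a Poisson process with rate $\rho$. Their stationary law is $\pi=\pi_\rho^{\otimes K}$. Tag a job that enters at time $\tau_0=0$, and let $\tau_k$ be the time at which it leaves queue $k$. Until $\tau_K$, the pair $(z,x)$ formed by its site and the configuration of the other jobs is a Markov process with bounded rates. Let $\mathcal G$ be its generator.

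By Little's law, the mean time spent in state $(z,x)$, with $z=(k,i)$, is
\begin{equation}
\label{occupation}
\frac{(x_k^i+1)\,\pi(x+e_z)}\rho=\nu_i(|x_k|+1)\,\pi(x).
\end{equation}
So $\E(\tau_K)<\infty$, and the tagged job crosses the edge $z\to z'$, with the other jobs in configuration $x$, on average $c_{zz'}\pi(x)$ times.

Fix $\vartheta>0$. Let $f_z(x)$ be the mean of $e^{-\vartheta\tau_K/K}$ starting from $(z,x)$, with $f_\snk=1$. Then $0\le f\le1$ and $\mathcal Gf=(\vartheta/K)f$. It follows that $\mathcal G(f^2)$ is at least the sum of the jump rates times the squared jumps of $f$. Dynkin's formula up to $\tau_K$, keeping only the moves of the tagged job, gives
$$
{\sum}^{(1)}c_{zz'}\|f_z-f_{z'}\|_2^2\le1,
$$
where $\|\cdot\|_2$ is the norm of $L^2(\pi)$. Put $\phi_k=\sum_j\alpha_jf_{k+1,j}$ for $0\le k<K$, and $\phi_K=1$. By connectivity,
\begin{equation}
\label{energy}
\sum_{k=1}^K\Big(\|\phi_k-\phi_{k-1}\|_2^2+\max_i\|f_{k,i}-\phi_k\|_2^2\Big)\le C .
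\end{equation}

The mean value of $f$ at time $\tau_k$ is $F_k=\E_\pi(\phi_k)$. In particular $F_0=\E(e^{-\vartheta\tau_K/K})$ and $F_K=1$. Dynkin's formula between $\tau_{k-1}$ and $\tau_k$, together with \eqref{occupation}, gives
$$
F_k-F_{k-1}=\frac\vartheta K\,\E_\pi\Big((N_k+1)\sum_i\nu_if_{k,i}\Big)=\frac\vartheta K\Big(\frac{F_k}{1-\rho}+\varepsilon_k\Big),
$$
where $|\varepsilon_k|\le|\E_\pi((N_k-\bar m)\phi_k)|+C\max_i\|f_{k,i}-\phi_k\|_2$.

Cut $\{1,\dots,K\}$ into blocks of length $\ell\le K$, the last one possibly shorter. Replace each $\phi_k$ by the first one of its block. By \eqref{energy}, this changes the sum of the bounds on $|\varepsilon_k|$ by at most $C\ell\sqrt K$. The variables $N_k-\bar m$ are orthogonal in $L^2(\pi)$, so by Bessel's inequality the first terms of these bounds then add up to at most $C\sqrt\ell$ in each block. Hence
$$
\sum_{k=1}^K|\varepsilon_k|\le C\ell\sqrt K+\frac{CK}{\sqrt\ell}.
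$$
As $\ell$ is arbitrary, $\sum_k|\varepsilon_k|=o(K)$. Iterating backwards from $F_K=1$, we obtain $F_0\to e^{-\vartheta/(1-\rho)}$ for every $\vartheta>0$, which proves the lemma. \qed

\end{document}
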